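# A Critical Codimension for the Norm Convergence of Best Approximate Solutions of $Av=b$

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ be an infinite-dimensional real Banach space, let $A:V\to X$ be linear with closed range $M$ of finite codimension $k$, and let $b\in X$. The *primary problem* is to minimize $\|b-m\|$ over $m\in M$. The *dual problem* is to maximize $f(b)$ over the unit ball of $M^\perp$. The subspace $M$ is called

- *Chebyshev* if the primary problem has exactly one solution for every $b$;
- *approximatively compact* if, for every $b$, each minimizing sequence has a norm convergent subsequence;
- *strongly Chebyshev* if, for every $b$, each minimizing sequence converges in norm.

A strongly Chebyshev subspace has the other two properties, and its metric projection is continuous.

Borowsky [1] approached both problems by replacing the norm with a sequence of strictly convex norms. In infinite dimensions he obtained primary solutions only as weak\* limit points. His approximations converge in norm when $M$ is strongly Chebyshev. In a reflexive space this condition is also necessary if the best approximations are to converge for all such sequences of norms (Theorem 6). We therefore ask whether, for an arbitrary norm, $M$ can be made strongly Chebyshev by a small change of the $k$ functionals defining it, and whether even one such subspace must exist.

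For $k=1$ the answer is affirmative in every space with the Radon–Nikodým property, since the strongly exposing functionals form a dense $G_\delta$ (see [10]). In finite dimensions, almost every subspace of each codimension is Chebyshev, by work of Ewald, Larman and Rogers [4] and Zalgaller [12]. In the other direction, Brown [2] found a strictly convex reflexive space with a particular subspace of codimension two whose metric projection is discontinuous. Read [11] renormed $c_0$ so that no subspace of finite codimension at least two is proximinal, and this was extended in [6] to separable spaces containing $c_0$. These results do not decide the question for reflexive spaces when $k\ge2$.

We show that the answer changes at a definite codimension. For $X=\ell_q$, $1<q<\infty$, it is as follows.

- If $k<(q+1)/(q-1)$, then for **every** equivalent norm, a dense $G_\delta$ of $k$-tuples of functionals define strongly Chebyshev subspaces.
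- There is an equivalent norm for which **no** closed subspace of finite codimension $k>(q+1)/(q-1)$ is even approximatively compact.

Thus every renorming of $\ell_2$ has strongly Chebyshev subspaces of codimension two, while some renorming has none of finite codimension four or more. We do not decide the case of equality $k=(q+1)/(q-1)$, which for $\ell_2$ is codimension three.

Both assertions follow from theorems on general Banach spaces, proved in Sections 3 and 4. In nonseparable spaces even uniqueness can fail throughout: we obtain a superreflexive space with no Chebyshev subspace of finite codimension at least two.

The construction in Section 4 attaches points to a ball along new coordinate directions. That idea is related to the work of Matoušek and Matoušková [9], who found a norm on Hilbert space that is Fréchet differentiable only on an Aronszajn null set. Our exceptional functionals must instead meet every $k$-dimensional subspace of the dual. Thresholds linking a finite dimension to asymptotic smoothness also occur in the differentiability theory of Lindenstrauss, Preiss and Tišer [8], for a different problem and with a different exponent.

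## 2. Dual Vectors

We write $K$ for the closed unit ball of $X$, $\|\cdot\|'$ for the dual norm, and $|\cdot|$ for Euclidean and Hilbert norms. Let $f\in X^*$, $f\ne0$. A *dual vector* for $f$ is an $x\in K$ with $f(x)=\|f\|'$. A sequence in $K$ is *maximizing* for $f$ if $f(x_n)\to\|f\|'$. We call $f$ *singular* if it has a maximizing sequence with no convergent subsequence.

A tuple $G=(g_1,\dots,g_k)\in(X^*)^k$ is regarded as an operator from $X$ to $\mathbb R^k$. For $\nu\in\mathbb R^k$ put $\nu G=\sum\nu_jg_j$. A property holds for *generic* $G$ if it holds on a dense $G_\delta$. The surjective $G$ form a dense open set.

**Theorem 1.** *Let $M$ be a closed subspace of finite codimension in $X$.*

(i) *If $M^\perp$ contains a singular functional, then $M$ is not approximatively compact.*

(ii) *If some nonzero $f\in M^\perp$ has two distinct dual vectors whose difference lies in $M$, then $M$ is not Chebyshev.*

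(iii) *If $X$ is separable, then a generic $G\in(X^*)^k$ has the following property. If the metric projection onto $\ker G$ has a continuous selection, then $(\ker G)^\perp$ contains no singular functional.*

*Proof* (i). Let $(x_n)$ be maximizing for $f\in M^\perp$ and have no convergent subsequence. We may assume that the cosets $x_n+M$ converge to a coset $b+M$. Then $\operatorname{dist}(b,M)=1$, because $f(b)=\|f\|'$. Choose $m_n\in M$ with $b-m_n-x_n\to0$. The sequence $(m_n)$ is minimizing and has no convergent subsequence.

*Proof* (ii). If $x,x'$ are the dual vectors, then both $0$ and $x-x'$ are best approximations to $x$.

*Proof* (iii). Take increasing finite-dimensional subspaces $E_i$ with dense union in $X$, and put
$$D_{ij}=\{x\in K:\operatorname{dist}(x,E_i)\le1/j\},\qquad
F_{ij}=\{G:\|\nu G\|'=\sup_{D_{ij}}\nu G\text{ for all }\nu\}.$$
Each $F_{ij}$ is closed. Hence a generic $G$ is surjective and lies on the boundary of no $F_{ij}$.

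Fix such a $G$, put $M=\ker G$, and suppose $P$ is a continuous selection. If $E$ is a complement of $M$, then
$$\{b-Pb:\ b\in E,\ \operatorname{dist}(b,M)=1\}$$
is a compact subset of $K$ on which every member of $M^\perp$ attains its norm. Given $j$, this set lies in some $D=D_{ij}$. So $G$ belongs to $F_{ij}$, and therefore to its interior.

It follows that for each nonzero $f\in M^\perp$ there is $r>0$ with $\|f+g\|'=\sup_D(f+g)$ whenever $\|g\|'\le r$. For such $g$ and all $x\in K$,
$$g(x)\le\|f+g\|'-f(x)\le\sup_Dg+\|f\|'-f(x).$$
By separation, $\operatorname{dist}(x,D)\le(\|f\|'-f(x))/r$. Every maximizing sequence for $f$ thus satisfies $\limsup_n\operatorname{dist}(x_n,E_i)\le1/j$. Since $j$ is arbitrary, the sequence is relatively compact. ∎

## 3. Small Codimension

The *modulus of asymptotic smoothness* of a Banach space $Y$ (see [5]) is
$$\bar\rho_Y(\tau)=\sup_{\|y\|=1}\ \inf_Z\ \sup_{z\in Z,\ \|z\|\le\tau}\bigl(\|y+z\|-1\bigr),$$
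where $Z$ runs over the closed subspaces of finite codimension in $Y$.

We shall use the following theorem of Zalgaller [12]. *If $L$ is a convex body in $\mathbb R^m$ and $1\le d<m$, then almost every $d$-dimensional subspace has the property that each of its translates which misses the interior of $L$ meets $L$ in at most one point.*

**Theorem 2.** *Let $k\ge1$, and let $X$ be isomorphic to a subspace of $Y^*$, where*
$$\liminf_{\tau\to0}\ \tau^{-(k+1)/2}\,\bar\rho_Y(\tau)=0.\tag{1}$$
*Then $\ker G$ is a strongly Chebyshev subspace of codimension $k$ for generic $G\in(X^*)^k$. If $X$ is $Y^*$ with an equivalent norm, the same is true for generic $G\in Y^k$.*

*Proof.* Regard $X$ as a subspace of $Y^*$, with $\|x\|\le\|x\|_{Y^*}\le C_0\|x\|$. The elements of $Y$ then act as functionals on $X$. Put
$$S(G,\epsilon)=\{x\in K:\ \nu G(x)>\|\nu G\|'-\epsilon\text{ for some }\nu\text{ with }|\nu|=1\}.$$
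Clearly
$$S(G',\epsilon/2)\subset S(G,\epsilon)\quad\text{if }\|G'-G\|\le\epsilon/4.\tag{2}$$
For $0<t\le1$, let $U_t$ be the set of $G$ such that some $S(G,\epsilon)$ can be covered by finitely many closed balls of radius $t$. By (2), $U_t$ is open.

*Step 1. If $G\notin U_t$, $\epsilon>0$, and $Z\subset Y$ is closed of finite codimension, then there are $x\in S(G,\epsilon)$ and $z\in Z$ with $\|z\|\le1$ and $z(x)>t/3$.*

Otherwise every point of the bounded set $S(G,\epsilon)$ would lie within $t/3$ of the finite-dimensional space $Z^\perp\subset Y^*$. The set could then be divided into finitely many parts of diameter at most $t$, contrary to $G\notin U_t$.

*Step 2. The set $U_t$ is dense.*

Suppose not. Then there are $G_0$ and $0<r\le1$ such that $G_0+W\notin U_t$ whenever all components of $W\in Y^k$ have norm at most $3r$. For $0<\tau<1$ put
$$\delta=r\tau,\qquad\eta=t\delta/6,\qquad\sigma=\bar\rho_Y(\tau)+\tau^{k+1},\qquad N=\lfloor1/(3\sigma)\rfloor.$$
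Starting from $W_0=0$, we construct $G_l=G_0+W_l$ and $x_l\in K$ for $1\le l\le N$, so that each component of $W_l$ has norm at most $2r+3r\sigma l\le3r$.

Suppose the construction has reached $l-1$. Choose a closed subspace $Z\subset Y$ of finite codimension which annihilates $x_1,\dots,x_{l-1}$ and satisfies
$$\|w+z\|\le(1+\sigma)\|w\|\qquad(z\in Z,\ \|z\|\le\delta)$$
for each component $w$ of $W_{l-1}$ with $\|w\|>r$. This is possible because $\delta/\|w\|\le\tau$ and $\sigma>\bar\rho_Y(\tau)$. The remaining components satisfy $\|w+z\|\le2r$ for these $z$.

By Step 1 there are $x_l\in K$, a unit vector $\nu_l\in\mathbb R^k$, and $z_l\in Z$ such that
$$\nu_lG_{l-1}(x_l)>\|\nu_lG_{l-1}\|'-\eta,\qquad\|z_l\|\le\delta,\qquad z_l(x_l)\ge2\eta.$$
Define $W_lx=W_{l-1}x+z_l(x)\nu_l$. The choice of $Z$ gives the required bound on its components.

Put $\zeta_l=G_lx_l$. These points lie in a ball about $0$ whose radius $R$ does not depend on $\tau$. Later perturbations vanish on $x_i$, so $\zeta_i=G_{l-1}x_i$ for $i<l$. Therefore
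$$\langle\nu_l,\zeta_l\rangle\ge\|\nu_lG_{l-1}\|'+\eta\ge\langle\nu_l,\zeta_i\rangle+\eta\qquad(i<l).\tag{3}$$

We count these points by adding a Euclidean ball, a device familiar from polyhedral approximation [3]. By (3), the cap
$$\{\xi:\ |\xi-\zeta_l|\le1,\ \langle\nu_l,\xi-\zeta_l\rangle>1-\eta\}$$
misses the unit ball about each earlier $\zeta_i$. The $N$ caps are therefore disjoint. They lie in a ball of radius $R+1$, and each has volume at least $c_k\eta^{(k+1)/2}$. Thus
$$\lfloor1/(3\sigma)\rfloor\le C\tau^{-(k+1)/2},$$
with $C$ independent of $\tau$. This contradicts (1).

*Step 3. Passage from compactness to uniqueness.*

Let $V_t$ be the set of surjective $G$ for which there is $\epsilon>0$ such that
$$x,x'\in S(G,\epsilon),\quad|Gx-Gx'|<\epsilon\quad\Longrightarrow\quad\|x-x'\|\le t.$$
It is open, by (2). To see that it is dense, put $s=t/(3+4C_0)$. By Step 2 it suffices to approximate a surjective $G\in U_s$.

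Cover some $S(G,\epsilon)$ by finitely many balls of radius $s$ with centers $a_i$. Choose $y_{ij}$ in the unit ball of $Y$ with $y_{ij}(a_i-a_j)\ge\|a_i-a_j\|/2$. Then
$$\|x-x'\|\le2\max_{i,j}|y_{ij}(x-x')|+(2+4C_0)s\qquad(x,x'\in S(G,\epsilon)).\tag{4}$$
Let the components of $Q:X\to\mathbb R^m$ form a basis for the span in $X^*$ of the $g_j$ and the $y_{ij}$. Then $L=\overline{Q(K)}$ is a convex body, and $G=PQ$ for a surjection $P:\mathbb R^m\to\mathbb R^k$.

By Zalgaller's theorem there are surjections $P'$, arbitrarily close to $P$, such that each boundary point of $P'(L)$ has only one preimage in $L$. (If $m=k$, take $P'=P$.) We claim that $G'=P'Q$ belongs to $V_t$ as soon as $\|G'-G\|\le\epsilon/4$.

If not, there are $x_n,x_n'\in S(G',1/n)$ with $G'(x_n-x_n')\to0$ and $\|x_n-x_n'\|>t$. Along a subsequence, $Qx_n$ and $Qx_n'$ converge in $L$. Their limits are mapped by $P'$ to the same boundary point of $P'(L)$, so they coincide. Now (2) and (4) give $\limsup\|x_n-x_n'\|<t$ along this subsequence, a contradiction.

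*Step 4. Conclusion.*

Let $G$ belong to the dense $G_\delta$ set $\bigcap_jV_{1/j}$, and put $M=\ker G$. Suppose that $\operatorname{dist}(b,M)=1$, $x_n\in b+M$, and $\|x_n\|\to1$. The vectors $x_n/\|x_n\|$ are maximizing for a solution of the dual problem, so they eventually lie in each $S(G,\epsilon)$. Their images under $G$ converge to $Gb$. By the definition of $V_{1/j}$ they form a Cauchy sequence. Hence $M$ is strongly Chebyshev.

Finally, if the initial tuple lies in $Y^k$, then so do all its perturbations in Steps 2 and 3. This proves the last assertion. ∎

## 4. Large Codimension

The next theorem, applied to $\ell_q$, shows that for $k\ge2$ the exponent $(k+1)/2$ in (1) cannot be lowered.

**Theorem 3.** *Let $X$ be separable and let $1\le p<\infty$. Suppose $X$ contains a sequence $(e_i)$ with no convergent subsequence such that*
$$\sum_i|f(e_i)|^p\le(\|f\|')^p\qquad(f\in X^*).\tag{5}$$
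*Then there are equivalent norms on $X$, arbitrarily close to the given norm, which have the following properties for every integer $k>2p-1$.*

(i) *Every $k$-dimensional subspace of $X^*$ contains a singular functional.*

(ii) *No closed subspace of codimension $k$ is approximatively compact.*

(iii) *For generic $G\in(X^*)^k$, the metric projection onto $\ker G$ has no continuous selection.*

*Proof* (i). Choose an operator $T$ of norm at most one from $H=\ell_2$ into $X$ with dense range. Let $(v_i)$ be dense in the unit sphere of $H$. Put
$$u_i(f)=\Bigl((\|f\|')^p+\sum_{j<i}|f(e_j)|^p\Bigr)^{1/p},\qquad
u(f)=\Bigl((\|f\|')^p+\sum_j|f(e_j)|^p\Bigr)^{1/p}.$$
Let $q$ be conjugate to $p$. Then $u_i$ is the support function of the set $C_i$ of finite sums $\lambda x+\sum_{j<i}\lambda_je_j$, where $x\in K$ and the coefficients $(\lambda,(\lambda_j))$ have $\ell_q$ norm at most one.

For $0<t\le1$ define
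$$K_t=\overline{\operatorname{conv}}\bigcup_i\bigl(C_i+[-1,1]\,Tv_i+[-t,t]\,e_i\bigr).$$
Its support function is
$$h_t(f)=\sup_i\bigl(u_i(f)+|f(Tv_i)|+t|f(e_i)|\bigr)\le4\|f\|'.$$
Given $\epsilon>0$, take as the new unit ball
$$\widetilde K=\overline{K+\epsilon\sum_{m\ge1}2^{-m}K_{1/m}}.\tag{6}$$
It is convex and symmetric, and $K\subset\widetilde K\subset(1+4\epsilon)K$.

Let $F$ be a subspace of $X^*$ of dimension $k>2p-1$. We prove in the Appendix that for all sufficiently small $t$ there is $f\in F$ with
$$|T^*f|=1,\qquad h_t(f)\le u(f)+1.\tag{7}$$
Fix such a pair $t,f$ with $t=1/m$. Choose $i_n\to\infty$ with $v_{i_n}\to T^*f$, and choose $c_n\in C_{i_n}$ with $f(c_n)\to u(f)$. By (5), $f(e_{i_n})\to0$. The two sequences
$$c_n+Tv_{i_n}\qquad\text{and}\qquad c_n+Tv_{i_n}+te_{i_n}$$
lie in $K_t$, and along both of them $f$ tends to $u(f)+1$. By (7), this is the supremum of $f$ on $K_t$.

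Multiply both sequences by $\epsilon2^{-m}$, and add to both the same maximizing sequence from the sum of the other terms in (6). We obtain two maximizing sequences for $f$ in $\widetilde K$ whose difference is $\epsilon2^{-m}te_{i_n}$. They cannot converge along a common subsequence, so $f$ is singular.

*Proof* (ii) *and* (iii). These follow from (i) and Theorem 1. ∎

With enough coordinates, the same construction produces nonuniqueness.

**Theorem 4.** *Let $2\le q<\infty$, and let $\Gamma$ have the cardinality $\mathfrak c$ of the continuum. There is an equivalent norm on $\ell_q(\Gamma)$ for which no subspace of finite codimension $k>(q+1)/(q-1)$ is Chebyshev.*

*Proof.* Identify $\Gamma$ with the initial ordinal $\mathfrak c$. Let $(e_i)_{i\in\Gamma}$ be the unit vectors and let $p=q/(q-1)$. Then (5) holds, and $2p-1=(q+1)/(q-1)$.

Let $T$ be the inclusion of $H=\ell_2(\Gamma)$ in $\ell_q(\Gamma)$. The unit sphere of $H$ has cardinality $\mathfrak c$, so we can list it as $(v_i)_{i\in\Gamma}$ with each vector occurring at arbitrarily large indices. Define the new unit ball by (6). The argument of the Appendix applies to any linearly ordered index set. So, if $M$ is closed of codimension $k$, there are $t=1/m$ and $f\in M^\perp$ satisfying (7).

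The members of $M^\perp$ are supported on one countable subset of $\Gamma$. This subset is bounded, because $\mathfrak c$ has uncountable cofinality. Choose $i$ beyond it with $v_i=T^*f$. Then $e_i\in M$ and $u_i(f)=u(f)$.

By reflexivity, $f$ attains its supremum on $\overline{C_i}$ at some point $c$. By (7), both $c+Tv_i$ and $c+Tv_i+te_i$ maximize $f$ on $K_t$. The functional $f$ also attains its supremum on each of the other terms in (6). Hence it has two dual vectors in $\widetilde K$ differing by a nonzero multiple of $e_i$, and Theorem 1(ii) applies. ∎

For $q>3$ this is a superreflexive space without Chebyshev subspaces of finite codimension at least two.

## 5. The Classical Spaces and the Algorithm

**Theorem 5.** *Let $1<q<\infty$. Put*
$$\kappa=\frac{q+1}{q-1}\quad\text{for }X=\ell_q,\qquad
\kappa=\min\Bigl\{3,\frac{q+1}{q-1}\Bigr\}\quad\text{for }X=L_q[0,1].$$

(i) *If $k<\kappa$, then for every equivalent norm on $X$, the kernel of a generic $G\in(X^*)^k$ is strongly Chebyshev. This also holds for every infinite-dimensional $\ell_q(\Gamma)$, with the same $\kappa$ as for $\ell_q$, and for $\ell_1$ with every $k$.*

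(ii) *On $\ell_q$ and on $L_q[0,1]$ there is an equivalent norm for which no closed subspace of finite codimension $k>\kappa$ is approximatively compact. For this norm and each such $k$, the metric projection onto the kernel of a generic $G\in(X^*)^k$ has no continuous selection.*

*Proof* (i). Let $p=q/(q-1)$. For $Y=\ell_p(\Gamma)$ we have $\bar\rho_Y(\tau)=(1+\tau^p)^{1/p}-1$. For $Y=c_0$ we have $\bar\rho_Y(\tau)=0$ when $\tau\le1$. In any space, $\bar\rho_Y$ is at most twice the ordinary modulus of smoothness, as one sees by taking for $Z$ the kernel of a norming functional of $y$. Hence $\bar\rho_{L_p}(\tau)=O(\tau^{\min(p,2)})$. Now apply Theorem 2.

*Proof* (ii). The unit vectors of $\ell_q$ satisfy (5) with exponent $p$, as does a normalized sequence of disjointly supported functions in $L_q$. By Khintchine's inequality, a constant multiple of the Rademacher sequence in $L_q$ satisfies (5) with exponent $2$. Apply Theorem 3. ∎

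If $\kappa$ is not an integer, Theorem 5 covers every finite codimension. Otherwise it leaves the single value $k=\kappa$ undecided.

We return to varying norms. The algorithm of [1] produces $f_n\in M^\perp$ and $\|\cdot\|_n$-dual vectors $x_n$ satisfying
$$\|f_n\|_n'=\|x_n\|_n=f_n(x_n)=1,\qquad f_n(b)>0,\qquad
\operatorname{dist}\bigl(x_n,\operatorname{lin}(M\cup\{b\})\bigr)\to0.\tag{8}$$
The last condition comes from the stopping rule in its Step 4.

**Theorem 6.** *Let $M$ be a closed subspace of finite codimension in $X$.*

(i) *Suppose that $M$ is strongly Chebyshev, that $b\notin M$, and that the norms $\|\cdot\|_n\ge\|\cdot\|$ converge pointwise to $\|\cdot\|$. If (8) holds, then the whole sequence $b-f_n(b)x_n$ converges in norm to the best approximation to $b$ from $M$.*

(ii) *Suppose that $X$ is reflexive and $M$ is not strongly Chebyshev. Then there are $b\in X$ and equivalent strictly convex norms $\|\cdot\|_n\ge\|\cdot\|$, converging to $\|\cdot\|$ uniformly on $K$, whose best approximations to $b$ from $M$ do not converge in norm.*

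*Proof* (i). Put $\rho_n=f_n(b)$. For each $m\in M$ we have $\rho_n\le\|b-m\|_n$, so $\limsup\rho_n\le\operatorname{dist}(b,M)$.

Write $x_n=\beta_nb-m_n+w_n$, where $m_n\in M$ and $w_n$ lies in a fixed finite-dimensional complement of $\operatorname{lin}(M\cup\{b\})$. By (8), $w_n\to0$. The norms are uniformly bounded on a basis of this complement, so $\|w_n\|_n\to0$ as well. Applying $f_n$ gives $\beta_n\rho_n\to1$, and hence
$$b-\rho_nx_n-\rho_nm_n\to0.$$
Since $\|\rho_nx_n\|\le\rho_n$, the sequence $(\rho_nm_n)$ is minimizing. It therefore converges to the best approximation.

*Proof* (ii). Take $b$ with $\operatorname{dist}(b,M)=1$ and a nonconvergent sequence $y_n\in b+M$ with $\|y_n\|\to1$. Let $f$ solve the dual problem, so that $f=1$ on $b+M$. Put $\lambda_n=1+1/n$, and let $N_n$ be the norm with unit ball $\operatorname{conv}(K\cup\{\pm\lambda_ny_n\})$. Then
$$N_n\le\|\cdot\|\le\lambda_n\|y_n\|\,N_n.$$
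Since $f\le1$ on $K$ and $f(\lambda_ny_n)>1$, the functional $f$ strongly exposes this ball at $\lambda_ny_n$. Consequently every $N_n$-minimizing sequence in $b+M$ converges to $y_n$.

Let $N_0$ be an equivalent strictly convex norm on $X$, which exists by [7], and put
$$\|\cdot\|_n=\lambda_n\|y_n\|\,N_n+\epsilon_nN_0.$$
If $0<\epsilon_n<1/n$ is small enough, the point of least $\|\cdot\|_n$-norm in $b+M$ lies within $1/n$ of $y_n$. These points do not converge. ∎

## Appendix

We prove (7). The index set may be any linearly ordered set. Let $F\subset X^*$ have dimension $k>2p-1$, so that $k\ge2$. Below, $c$ and $C$ denote positive constants which may depend on $F$, but not on $t$, on the index $i$, or on the scale $\delta$ introduced later.

Since $T^*$ is injective, $|T^*f|$ is a Euclidean norm on $F$. Let $S$ be its unit sphere and $\mu$ the normalized surface measure on $S$. For a nonzero linear functional $\phi$ on $F$, with $\|\phi\|=\max_S|\phi|$, rotation invariance gives
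$$\int_S|\phi|^p\,d\mu=c\|\phi\|^p,\qquad\mu\{|\phi|\le\eta\}\le C\eta/\|\phi\|.\tag{9}$$
Put $a_i=\max_{f\in S}|f(e_i)|$. By (5) and (9), $\sum a_i^p<\infty$. For $f\in S$, the mean value theorem gives
$$u(f)-u_i(f)\ge\frac{u(f)^p-u_i(f)^p}{p\,u(f)^{p-1}}\ge c\sum_{j\ge i}|f(e_j)|^p.$$

Suppose $f\in S$ does not satisfy (7). Then for some $i$,
$$\bigl(u(f)-u_i(f)\bigr)+\bigl(1-|\langle T^*f,v_i\rangle|\bigr)<ta_i.$$
Both terms on the left are nonnegative. Hence $a_i>0$, and
$$\sum_{j\ge i}|f(e_j)|^p\le Cta_i,\qquad\min_\pm|T^*f\pm v_i|^2\le2ta_i.\tag{10}$$
For $a_i>0$, let $B_i$ be the set of $f\in S$ satisfying (10). It suffices to show that $\mu(\bigcup B_i)\to0$ as $t\to0$. We may assume that $a=\max a_i$ is positive.

Since $k>2p-1$, we can choose $\beta$ with
$$p-1<\beta<(k-1)/2.$$
For $\delta=a,a/2,a/4,\dots$, let $I_\delta$ be the finite set of indices with $\delta/2<a_i\le\delta$. Let $J_\delta$ consist of its last $\lceil\delta^{-\beta}\rceil$ members, or of all its members if there are fewer. We treat $J_\delta$ and $I_\delta\setminus J_\delta$ separately.

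By the second inequality in (10), $B_i$ lies in the union of two subsets of $S$ of diameter at most $2\sqrt{2ta_i}$. Therefore
$$\mu\Bigl(\bigcup_{i\in J_\delta}B_i\Bigr)\le Ct^{(k-1)/2}\,\delta^{(k-1)/2-\beta}.\tag{11}$$

If $I_\delta\ne J_\delta$, consider the seminorm
$$s(f)=\Bigl(\sum_{j\in J_\delta}|f(e_j)|^p\Bigr)^{1/p}.$$
Every $i\in I_\delta\setminus J_\delta$ precedes all of $J_\delta$. By the first inequality in (10), $s^p\le Ct\delta$ on each such $B_i$. On the other hand, (9) gives $\int_Ss^p\,d\mu\ge c\delta^{p-\beta}$. By the Hahn–Banach theorem there is thus a linear functional $\phi$ on $F$ with $|\phi|\le s$ and $\|\phi\|^p\ge c\delta^{p-\beta}$. All these $B_i$ lie in the single band $\{|\phi|^p\le Ct\delta\}$, and (9) yields
$$\mu\Bigl(\bigcup_{i\in I_\delta\setminus J_\delta}B_i\Bigr)\le Ct^{1/p}\,\delta^{(\beta+1-p)/p}.\tag{12}$$

The exponents of $\delta$ in (11) and (12) are positive. Summing over $\delta$, we obtain
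$$\mu\Bigl(\bigcup_iB_i\Bigr)\le C\bigl(t^{(k-1)/2}+t^{1/p}\bigr).$$
For small $t$ this is less than one, and any $f\in S$ outside the union satisfies (7). ∎
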